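# An Exponential Generalization Advantage of Complex-valued Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Complex-valued neural networks (CVNNs) are often reported to generalize better than real-valued ones on complex signals. Existing generalization bounds do not explain this, since they give a CVNN and its real-valued form essentially the same guarantee. This paper proves that the advantage exists and can be exponential. First, a two-layer CVNN with the $\mathbb C$ReLU or modReLU activation, trained by plain SGD on all weights, learns every bounded Lipschitz function of one complex projection of a Gaussian input in $\mathbb C^d$, provided that the label is centered and correlated with that projection. The cost is polynomial, and the sample size is linear in $d$. Second, on one explicit task that the CVNN learns in polynomial time, symmetrically initialized real-valued networks of any depth, width and activation predict one label bit at chance level. Under one-pass training with slightly noisy gradients this lasts for $2^{\Omega(d)}$ samples, unconditionally. Without noise it lasts for any polynomial running time, assuming that learning with errors is hard. Finally, when computation is unlimited, the advantage is at most of order $d$ samples, and this order is attained.

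## 1 Introduction

CVNNs are used for radar, communication, audio and magnetic resonance data. A complex layer is a real layer of twice the width whose weights are tied in pairs. A long-standing thesis of the field is that this loss of freedom helps learning. Nitta (1997) observed faster training, and Hirose and Yoshida (2012) observed smaller test errors on coherent signals.

Chen, He, Lei and Tao (2021) began the study of generalization bounds for CVNNs by extending the spectral complexity bound of Bartlett, Foster and Telgarsky (2017). Their result says when a CVNN generalizes. It leaves open whether a trained CVNN can generalize where trained real-valued neural networks (RVNNs) cannot.

We answer this question with an exponential separation. Let $z\in\mathbb C^d$ be a standard complex Gaussian vector, and let $u=d^{-1/2}\sum_kz_k$. The label consists of the two bits
$$y_1=\operatorname{sgn}(\operatorname{Re}u),\qquad y_2=\operatorname{sgn}\sin(2\pi d\operatorname{Im}u).\tag{1}$$
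These are the leading bit of the in-phase component and a low-order bit of the quadrature component. A two-layer CVNN learns both in polynomial time. An RVNN does not learn $y_2$, even though a small RVNN can represent it.

The reason is as follows. The easy bit $y_1$ reveals the weights on $\operatorname{Re}z$. In a CVNN these determine the weights on $\operatorname{Im}z$. The training of an RVNN cannot distinguish $i$ from $-i$ in any coordinate, so it must recover $d$ signs from the oscillating bit $y_2$ alone.

Section 2 discusses earlier work, and Section 3 defines the models. Section 4 states the theorems and outlines the proofs. Section 5 relates the results to spectral complexity, and Section 6 concludes. Full proofs are in the appendices.

## 2 Motivation and Related Works

The experimental evidence depends on the task. Besides the positive reports above, Mönning and Manandhar (2018) found no benefit on real-valued classification tasks, and Kumar (2026) examined when complex layers help against Cartesian, polar and parameter-matched real baselines. An experiment can test only finitely many baselines, which motivates a lower bound for all of them.

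The theoretical separations known to us concern representation or restricted competitors. Zhang, Gao and Zhou (2021) give an exponential approximation gap between networks with a phase-gated activation and real networks with one hidden layer. Wu et al. (2023) analyze gradient descent on one complex neuron, and show that two-layer real networks of finite width cannot learn such a neuron exactly. Ran-Milo et al. (2024) separate complex from real diagonal linear state space models. To our knowledge, no superpolynomial learning gap between CVNNs and RVNNs of unrestricted depth was known.

Our lower bounds use the symmetry of a training algorithm, an idea due to Ng (2004). Li, Zhang and Arora (2021) and Malach and Shalev-Shwartz (2021) used it to separate convolutional from fully connected networks. The closest work is that of Abbe and Boix-Adserà (2022). They derive from such symmetries, including sign flips, both lower bounds for noisy gradient descent and cryptographic hardness for SGD. We follow their scheme with the group of coordinatewise conjugations. The hardness of periodic ridge functions was studied by Shamir (2018) and Song, Zadik and Bruna (2021). Our reduction uses the Gaussian lifting of Gupte, Vafa and Vaikuntanathan (2022) and the rounding idea of Banerjee, Peikert and Rosen (2012). Our treatment of one noisy sample resembles the link between local privacy and statistical queries (Kasiviswanathan et al., 2011).

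Our upper bound uses one large gradient step to learn features, as in Daniely and Malach (2020), Damian, Lee and Soltanolkotabi (2022) and Ba et al. (2022). It continues with Maurey's sampling argument (Pisier, 1981) and a comparison with frozen features (Chizat, Oyallon and Bach, 2019). The new point is that a complex gradient step recovers a whole complex line from a signal in only one of its two real directions.

## 3 Preliminaries

### 3.1 The Model Construction

The CVNN is
$$F(z)=\sum_{j=1}^m a_j\,\sigma(v_j^\top z+b_j),\qquad a_j,b_j\in\mathbb C,\quad v_j\in\mathbb C^d.\tag{2}$$
It is trained on the loss $\ell=\frac12|F(z)-y|^2$, with each complex parameter treated as two real ones.

An RVNN is any model
$$f(z)=g_\theta(U_R\operatorname{Re}z+U_I\operatorname{Im}z)\in\mathbb R^2\cong\mathbb C,\tag{3}$$
where $U_R,U_I$ are unconstrained real matrices. The remaining network $g_\theta$ has arbitrary depth, width and activations, and the training loss is arbitrary.

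At step $t$ the optimizer receives, from a batch of $B$ samples, the gradient estimate
$$\hat g_t=\frac1B\sum_{l=1}^B\operatorname{clip}_G\nabla\ell(z_{t,l},y_{t,l})+\tau\xi_t.\tag{4}$$
Here $\operatorname{clip}_G$ is the projection onto the Euclidean ball of radius $G$, and $\xi_t$ is a standard real Gaussian vector. SGD subtracts $\eta_t\hat g_t$ from the parameters.

Training is *plain* if $G=\infty$ and $\tau=0$. It is *noisy* if $G<\infty$ and $\tau\ge 2G/(B\sqrt d)$. For comparison, a single sample can contribute $G/B$ to (4). Training is *one-pass* if every batch is fresh.

**Definition 1.** The training of an RVNN is *standard* if the following hold.

1. The law of the initial parameters is unchanged when any column of $U_I$ is negated.
2. Negating that column in the initial parameters and in all the $\hat g_t$ negates it in every iterate and changes nothing else.

Condition 1 covers independent centered Gaussian or uniform weights, and also $U_I=0$. Condition 2 covers SGD, momentum, weight decay, AdaGrad, RMSProp and Adam, with any step size schedule.

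### 3.2 Complex-valued Activation Functions

We treat one split activation (Trabelsi et al., 2018) and one amplitude-phase activation (Arjovsky, Shah and Bengio, 2016):
$$\mathbb C\mathrm{ReLU}(\zeta)=(\operatorname{Re}\zeta)_++i(\operatorname{Im}\zeta)_+,\qquad \mathrm{modReLU}_\beta(\zeta)=(|\zeta|-\beta)_+\frac{\zeta}{|\zeta|}.$$
The threshold $\beta>0$ is fixed during training. Both functions are $1$-Lipschitz and vanish at $0$. We write $D\sigma(\zeta)$ for the real Jacobian, acting on $\mathbb C\cong\mathbb R^2$. At a kink, any fixed choice of norm at most $1$ is allowed.

### 3.3 Basic Notations and Definitions

The law $\mathcal{CN}(0,\nu)$ has independent $N(0,\nu/2)$ real and imaginary parts. For a function of the data, $\|\cdot\|$ is the $L^2$ norm under the data distribution. The letter $C$ denotes absolute constants that may change from line to line.

A *single-index task* has $z\sim\mathcal{CN}(0,1)^{\otimes d}$ and a possibly random label $y\in\mathbb C$ with $|y|\le1$. The law of $y$ given $z$ depends only on $u=w^\top z$, for an unknown unit vector $w\in\mathbb C^d$.

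Let $\mathcal D$ be the single-index task with $y=(y_1+iy_2)/\sqrt2$ as in (1). The test error on its second bit is
$$\operatorname{err}(f)=\Pr_{\mathcal D}[\operatorname{sgn}\operatorname{Im}f(z)\ne y_2].$$

For $s\in\{\pm1\}^d$, let $z^s=\operatorname{Re}z+i\,s\odot\operatorname{Im}z$, where $\odot$ is the entrywise product. This conjugates the coordinates with $s_k=-1$.

**Definition 2.** A randomized learner is *conjugation-blind* if the following holds for every $s$ and every data set. If $f$ is trained on $(z_l,y_l)_l$ and $f'$ on $(z_l^s,y_l)_l$, then $z\mapsto f'(z^s)$ has the same law as $f$.

Only Theorem 2(c) uses the next assumption.

**Assumption 1 (learning with errors).** Fix any $k>0$, and let $s$ be uniform in $\{\pm1\}^d$. Consider independent samples $(\alpha,\langle\alpha,s\rangle+e\bmod1)$, with $\alpha$ uniform in $[0,1)^d$ and $e\sim N(0,d^{-2k})$. Every randomized polynomial-time algorithm has advantage $d^{-\omega(1)}$ in distinguishing them from uniform samples.

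Gupte et al. (2022, Section 5), using Micciancio (2018), derive this form from the usual decisional problem with polynomial modulus. That problem is supported by reductions from worst-case lattice problems (Regev, 2009). As is customary, real numbers are given to polynomially many bits, and the exponentially small rounding errors are suppressed.

## 4 Main Theorems and Proof Sketch

### 4.1 Generalization Bounds

**Theorem 1 (CVNNs learn single-index tasks).** Let $\sigma$ be $\mathbb C$ReLU or modReLU, and let $N\ge2$. There are a width $m\le N^C$, a number of steps $T\le N^C$, a batch size $B\le dN^C$ and a modReLU threshold, depending only on $N$ and $d$, with the following property.

Initialize (2) independently with
$$v_j=0,\qquad a_j\sim\mathcal{CN}(0,m^{-5/4}),\qquad b_j\sim\mathcal{CN}(0,m^{-3/4}).$$
Run $T$ steps of plain one-pass SGD on all of $a,v,b$, with $\eta_0=m^{1/4}$ and $\eta_t=m^{-1/4}/(64N)$ for $t\ge1$. Consider any single-index task with $\mathbb Ey=0$ and $|\mathbb E[y\bar u]|\ge1/N$, and any $N$-Lipschitz $\psi:\mathbb C\to\mathbb C$ with $|\psi|\le1$. Then, with probability at least $1-1/N$, the final network satisfies
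$$\|F(z)-y\|\le\|\psi(u)-y\|+\frac1N .$$
The same holds for noisy SGD, with a suitable $G$ and $\tau=2G/(B\sqrt d)$.

The algorithm knows neither $w$ nor $\psi$, and both layers follow the same step size schedule.

**Theorem 2 (exponential separation).** The following hold on the task $\mathcal D$, with expectations taken over the training process.

**(a)** For every $\epsilon\in(0,1/2)$, the CVNN of Theorem 1 with $N=\lceil Cd/\epsilon\rceil$ achieves $\mathbb E\operatorname{err}(F)\le\epsilon$, under plain or noisy SGD. Its size, sample size and running time are at most $(d/\epsilon)^C$.

**(b)** Every RVNN with standard, noisy, one-pass training on $n\ge1$ samples satisfies
$$\mathbb E\left|\operatorname{err}(f)-\tfrac12\right|\le 2n\,2^{-d/4}.$$

**(c)** Under Assumption 1, every conjugation-blind learner whose training and prediction take polynomial time satisfies $\mathbb E\operatorname{err}(f)\ge\frac12-d^{-\omega(1)}$. This includes polynomial-time standard training of RVNNs without noise and with repeated passes over the data.

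Part (b) places no limit on the size of the RVNN. In particular, take the $\mathbb C$ReLU network of part (a) at initialization, write it as a real ReLU network, and untie its weights. It computes the same initial function and has $U_I=0$, so parts (b) and (c) apply to it. Removing the ties is therefore enough to destroy learning.

Some restriction on the real-valued learner, such as noise or running time, is necessary. The next theorem determines what remains without one.

**Theorem 3 (unlimited computation).**

**(a)** Fix a loss with values in $[0,1]$. For every learner there is a conjugation-blind learner that uses $\lceil2\epsilon^{-2}\ln(2^{d+1}/\delta)\rceil$ additional samples and whose risk is larger by at most $\epsilon$, with probability at least $1-\delta$.

**(b)** There is a classification task on $\mathbb C^d$ on which one complex neuron, after one gradient step on $n$ samples, has expected error at most $2/\sqrt n$. On this task, a conjugation-blind learner with $n$ samples attains error at most $1/12$ with probability at most $2^ne^{-d/8}$.

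### 4.2 Proof Sketch

Steps I–III prove Theorem 1, and Step IV gives the lower bounds.

Put $\epsilon_0=1/(10N)$, and rescale the parameters to $c_j=m^{5/8}a_j$ and $h_j=m^{3/8}(v_j,b_j)$. For modReLU, we use the threshold $m^{-3/8}\beta$ in (2), and $\sigma$ below has threshold $\beta$. For both activations,
$$F=\Phi_hc:=\frac1m\sum_jc_j\sigma(\zeta_j),\qquad\zeta_j=h_j^\top(z,1).$$
Initially $h_j^0=(0,\hat b_j)$, and all $c_j^0,\hat b_j$ are independent $\mathcal{CN}(0,1)$.

**Step I.** The first step moves every neuron into the complex line $\mathbb Cw$. Define
$$\kappa_j=\mathbb E_{z,y}\Big[\big(D\sigma(\hat b_j)^\top(\overline{c_j^0}\,y)\big)\,\bar u\Big],\qquad h_j^\circ=(\kappa_jw,\hat b_j).\tag{5}$$

**Lemma 1.** A first step with the exact population gradient gives $m^{3/8}v_j=\kappa_jw$. Moreover, $|\kappa_j|\le|c_j^0|$.

**Step II.** The features $\sigma(\kappa_ju+\hat b_j)$ depend on both parts of $u$, even when only $\operatorname{Re}u$ is correlated with the label. They approximate every bounded Lipschitz function of $u$.

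**Lemma 2.** There are $\beta>0$ and $K_1,m_1\le N^C$, depending only on $N$, such that the following holds for $m\ge m_1$. With probability at least $1-1/(4N)$, some $c^*$ with $\max_j|c_j^*|\le K_1$ satisfies $\|\Phi_{h^\circ}c^*-\psi(u)\|\le4\epsilon_0$.

**Step III.** The later steps hardly change the features, and they fit the output layer.

**Lemma 3.** There are $T,m_2\le N^C$ such that the following holds for $m\ge m_2$ and suitable $B,G\le d(mN)^C$, with $G=\infty$ for plain SGD. With probability at least $1-1/(2N)$, the final parameter vector has norm at most $(mN)^C$, and
$$\|F-y\|\le\|\Phi_{h^\circ}c^*-y\|+2\epsilon_0\qquad\text{whenever }\max_j|c_j^*|\le K_1.$$

**Step IV.** Let $\mathcal D_s$ be the law of $(z^s,y)$ for $(z,y)\sim\mathcal D$. Under $\mathcal D_s$ the input and the first bit have the same joint law as before. The second bit is
$$\chi_s(z)=\operatorname{sq}(\langle s,x\rangle),\qquad x=\sqrt d\operatorname{Im}z,\qquad\operatorname{sq}(t)=\operatorname{sgn}\sin2\pi t.$$
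Let $\mathcal D_0$ be the law in which $y_2$ is instead an independent fair sign. Below, $\mathbb E_s$ averages over uniform $s\in\{\pm1\}^d$.

**Lemma 4.** Standard training of an RVNN is conjugation-blind. For a conjugation-blind learner trained and tested on $\mathcal D_s$, the law of the test error does not depend on $s$.

An RVNN that learns $\mathcal D$ must therefore learn all the $\mathcal D_s$. These tasks are almost orthogonal, so a noisy gradient reveals almost nothing about $s$.

**Lemma 5.** The law of $x\bmod1$ is within total variation distance $e^{-8d}$ of uniform on $[0,1)^d$. For every real $q\in L^2(\mathcal D_0)$,
$$\mathbb E_s\big(\mathbb E_{\mathcal D_0}[q\,y_2\chi_s]\big)^2\le3\cdot2^{-d}\,\mathbb E_{\mathcal D_0}q^2.$$

**Lemma 6.** Fix the parameters of any network. Let $Q_s$ and $Q_0$ be the laws of the noisy estimate (4) on a fresh batch from $\mathcal D_s$ and $\mathcal D_0$. Then $\mathbb E_s\operatorname{TV}(Q_s,Q_0)\le B\,2^{-d/4}$.

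Summing over the steps proves Theorem 2(b). For Theorem 2(c), samples of learning with errors are converted into samples of $\mathcal D_s$.

## 5 Spectral Complexity of the Trained Network

For $1$-Lipschitz activations, the spectral complexity used by Chen et al. is
$$R_{\mathcal A}=\Big(\prod_l\|A_l\|_\sigma\Big)\Big(\sum_l\big(\|A_l^\top\|_{2,1}/\|A_l\|_\sigma\big)^{2/3}\Big)^{3/2}.$$
Here $\|A\|_\sigma$ is the spectral norm, and $\|A^\top\|_{2,1}$ is the sum of the Euclidean norms of the rows of $A$. We absorb the biases into a constant input.

The real form of $A=X+iY$ is $\begin{pmatrix}X&-Y\\Y&X\end{pmatrix}$. It has the same spectral norm, and each row norm of $A$ occurs in it twice. Thus every $\mathbb C$ReLU network is a real ReLU network of spectral complexity $2R_{\mathcal A}$.

On the event of Lemma 3, the network of Theorem 2(a) has $R_{\mathcal A}\le(d/\epsilon)^C$, since each ratio in the sum is at most $m$. Hence an accurate RVNN of polynomial size and polynomial spectral complexity exists for $\mathcal D$. The separation concerns which networks training can reach, and this capacity measure does not detect it.

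## 6 Conclusions

The reduced freedom of complex multiplication can turn an exponential sample requirement of gradient training into a polynomial one. This holds for both main types of activation, against real networks of any size. With unlimited computation, the advantage over the best conjugation-blind learner is linear in $d$.

The separation uses a constructed task, and it does not say that CVNNs are better on every task. It also excludes real models that are given the complex structure by other means, such as weight sharing across input coordinates. We have not optimized the polynomial exponents.

## Appendices

### A Proof of Theorem 1

For an array indexed by the neurons, put $\|x\|_m^2=\frac1m\sum_j\|x_j\|_2^2$. For one sample define
$$g_j^c=(F-y)\overline{\sigma(\zeta_j)},\qquad g_j^h=\delta_j\,(\bar z,1),\qquad\delta_j=D\sigma(\zeta_j)^\top\big(\bar c_j(F-y)\big).$$
The chain rule gives $\nabla_{a_j}\ell=m^{-3/8}g_j^c$ and $\nabla_{(v_j,b_j)}\ell=m^{-5/8}g_j^h$. A step with the exact population gradient is therefore
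$$c\leftarrow c-\eta_tm^{1/4}\,\mathbb Eg^c,\qquad h\leftarrow h-\eta_tm^{-1/4}\,\mathbb Eg^h.\tag{6}$$

#### A.1 Proof of Lemma 1

Initially $F$ is the constant $F_0=\frac1m\sum_jc_j^0\sigma(\hat b_j)$. Write $z=\bar wu+z^\perp$, where $z^\perp$ is centered and independent of $(u,y)$. Since $\mathbb Eu=0$,
$$\mathbb E[\delta_j\bar z]=\mathbb E[\delta_j\bar u]\,w=-\kappa_jw.$$
Now apply (6) with $\eta_0=m^{1/4}$. The bound on $\kappa_j$ follows from $\|D\sigma\|\le1$ and $\mathbb E|yu|\le1$. ∎

#### A.2 Proof of Lemma 2

Call a pair $(\kappa,b)\in\mathbb C^2$ *admissible* if $|\kappa|\le1/N$ and

- $b$ lies in the real interval $[0,1]$, for $\mathbb C$ReLU;
- $2N\beta\le|b|\le1$, for modReLU.

A *mixture of mass $K$* is a function $\int\sigma(\kappa u+b)\,d\nu$, where $\nu$ is a complex measure on admissible pairs with total variation at most $K$. We first approximate $\psi$ within $2\epsilon_0$ by a mixture of mass $K_0\le N^C$, and then sample this mixture.

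*Reduction to plane waves.* Let $R=4/\epsilon_0$. Multiply $\psi$ by a $1$-Lipschitz cutoff that equals $1$ for $|u|\le R$ and $0$ for $|u|\ge R+1$. Extend the product with period $2R+2$ in both real directions. This changes $\psi$ in $L^2$ by at most $2\Pr[|u|>R]^{1/2}\le\epsilon_0/2$.

The periodic function is $(N+1)$-Lipschitz and bounded by $1$. Its Fejér mean of order $M$ thus has uniform error at most $CNR\ln M/M$. Consequently, for some $Q\le N^C$, the function $\psi$ is within $\epsilon_0$ of a combination of at most $Q$ waves
$$e_\omega(u)=\exp\big(i\operatorname{Re}(\bar\omega u)\big),$$
with coefficients of modulus at most $1$. Each frequency is $0$ or satisfies $1/Q\le|\omega|\le Q$.

It remains to approximate each wave within $\epsilon_0/Q$ by a mixture of mass $N^C$. The pair $(0,1)$ supplies the constant wave, so assume $\omega\ne0$.

*Waves from $\mathbb C$ReLU.* Put $S=4Q^2/\epsilon_0$, $\kappa=\bar\omega/S$ and $p=\operatorname{Re}(\kappa u)$. Then $e_\omega=e^{iSp}$ and $|\kappa|\le Q/S\le1/N$. For $0\le t<t'\le1$,
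$$\sigma(\pm\kappa u+t')-\sigma(\pm\kappa u+t)=(\pm p+t')_+-(\pm p+t)_+.$$
These are ramps in $p$ on $[-t',-t]$ and on $[t,t']$.

Interpolate $e^{iSp}$ linearly on a grid of mesh $1/J$ in $[-1,1]$, and extend it by constants. The result is a constant plus $2J$ ramps with coefficients of modulus at most $S$, hence a mixture of mass $CJS$. Its error is at most
$$S/J+2\Pr[|p|>1]^{1/2}\le S/J+2Q/S.$$
This is at most $\epsilon_0/Q$ for $J=\lceil2SQ/\epsilon_0\rceil$.

*Waves from modReLU.* Let $\sigma_1=\mathrm{modReLU}_1$, and define
$$H(x)=\sigma_1(x)-2\sigma_1(2x)+\sigma_1(3x)=H_0(|x|)\,x/|x|.$$
The profile $H_0$ is a nonnegative tent of height $1/2$ supported on $[1/3,1]$. In particular, $H$ is odd and $\int H=0$.

Put $\hat H(\lambda)=\int H(x)\overline{e_\lambda(x)}\,dx$, with respect to area measure. For real $0<\lambda\le1$ and $x_1=\operatorname{Re}x$, symmetry gives
$$\hat H(\lambda)=-i\int\frac{H_0(|x|)}{|x|}\,x_1\sin(\lambda x_1)\,dx.$$
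On the support, $x_1\sin(\lambda x_1)\ge\lambda x_1^2/2$. By rotation, $|\hat H(\lambda)|\ge|\lambda|/C$ for all complex $|\lambda|\le1$.

Take $0<r\le1/Q$ and $S\ge 4N$, to be fixed below, and set $\beta=r/(3S)$. Define
$$f(u)=\frac1{r^2\hat H(r\omega)}\int_{2Nr\le|t|\le S}H\Big(\frac{u-t}r\Big)\big(e_\omega(t)-1\big)\,dt.$$
For $k=1,2,3$ we have $\sigma_1(k(u-t)/r)=\beta^{-1}\sigma(\kappa u+b)$, with $\kappa=k\beta/r$ and $b=-k\beta t/r$. These pairs are admissible, so $f$ is a mixture of mass $CQS^2/(\beta r^3)$.

If the integral ran over all of $\mathbb C$, the substitution $t=u-rx$ would give exactly $e_\omega(u)$. Hence $f=e_\omega$ for $3Nr\le|u|\le S-1$. Two regions remain.

- The region $|u|<3Nr$ has probability at most $(3Nr)^2$. There $|e_\omega(t)-1|\le4Nr|\omega|$ on the support of the integrand, so $|f|\le CN$.
- The region $|u|>S-1$ has probability at most $(S-1)^{-2}$. There, as everywhere, $|f|\le CQ/r$.

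Therefore $\|f-e_\omega\|\le CN^2r+CQ/(rS)$. Choosing first $1/r$ and then $S$ as sufficiently large fixed powers of $N$ makes this at most $\epsilon_0/Q$. These choices, and hence $\beta$, depend only on $N$.

*The random features approach every admissible pair.* We claim that for admissible $(\kappa,b)$ and $0<\rho\le1$,
$$P(\kappa,b):=\Pr\big[|\kappa_j-\kappa|\le\rho,\ |\hat b_j-b|\le\rho\big]\ge\rho^4/C.\tag{7}$$
On at least a quarter of the disc of radius $\rho$ about $b$, we have $\|D\sigma-I\|\le1/(2N)$. For $\mathbb C$ReLU, this holds because $D\sigma=I$ in the open positive quadrant. For modReLU, it holds because $\|D\sigma(b')-I\|=\beta/|b'|$ when $|b'|>\beta$. The bias $\hat b_j$ falls in this part of the disc with probability at least $\rho^2/C$.

Fix such a bias. By (5), the map $c_j^0\mapsto\kappa_j$ is real-linear, and it differs from $\overline{c_j^0}\,\mathbb E[y\bar u]$ by at most $|c_j^0|/(2N)$. Thus
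$$|c_j^0|/(2N)\le|\kappa_j|\le|c_j^0|.$$
The preimage of the disc of radius $\rho$ about $\kappa$ therefore contains a disc of radius $\rho$ whose center has modulus at most $2$. That disc has probability at least $\rho^2/C$, which proves (7).

*Sampling.* Let $\nu$ be the measure of mass $K_0\ge1$ constructed above, and let $\rho=\epsilon_0/(2K_0)$. Set
$$c_j^*=\int\frac{\mathbf 1\{|\kappa_j-\kappa|\le\rho,\ |\hat b_j-b|\le\rho\}}{P(\kappa,b)}\,d\nu(\kappa,b).$$
By (7), $|c_j^*|\le K_1:=CK_0/\rho^4\le N^C$.

The functions $c_j^*\sigma(\kappa_ju+\hat b_j)$ are i.i.d. elements of $L^2$. Moving $\kappa$ and $b$ by at most $\rho$ changes a feature by at most $2\rho$ in $L^2$. Their common mean is therefore within $2\rho K_0=\epsilon_0$ of the mixture.

Their second moment is at most $K_1^2\,\mathbb E(|\kappa_j|^2+|\hat b_j|^2)\le2K_1^2$. Let $m\ge m_1:=\lceil8NK_1^2/\epsilon_0^2\rceil$. By Chebyshev's inequality, their average $\Phi_{h^\circ}c^*$ is within $\epsilon_0$ of the mean with probability at least $1-1/(4N)$. The errors add up to $4\epsilon_0$. ∎

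#### A.3 Proof of Lemma 3

Regard $\Phi_h$ as an operator from $(\mathbb C^m,\|\cdot\|_m)$ to $L^2$. Since $\mathbb E|\zeta_j|^2=\|h_j\|_2^2$, the Cauchy–Schwarz inequality gives
$$\|\Phi_h\|\le\|h\|_m,\qquad\|\Phi_h-\Phi_{h'}\|\le\|h-h'\|_m.\tag{8}$$
We also have
$$\mathbb Eg^c=\Phi_h^*(\Phi_hc-y),\qquad\|\mathbb Eg^h\|_m\le\|c\|_m\|F-y\|.\tag{9}$$
The second relation is Bessel's inequality for the orthonormal system $1,z_1,\dots,z_d$.

Define the following numbers, none of which depends on $m$:
$$\Lambda=4\sqrt N,\qquad\gamma=\frac1{4\Lambda^2}=\frac1{64N},\qquad T=1+\Big\lceil\frac{(2\Lambda^2+K_1)^2}{\gamma\epsilon_0^2}\Big\rceil,\qquad K=2\Lambda^2+T.$$
Take $m_2=\lceil(13K^8/\epsilon_0)^2\rceil$.

*Gradient errors.* Let $E_t=\hat g_t-\mathbb E\nabla\ell$. Suppose that $\|c^t\|_m,\|h^t\|_m\le K$. We have $|F|\le K\|\zeta\|_m$, and Gaussian moments give $\mathbb E\|\zeta\|_m^4\le2K^4$ and $\mathbb E\|(z,1)\|_2^4\le Cd^2$. It follows that
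$$\mathbb E\|\nabla\ell\|_2^2\le\Sigma^2:=CK^6md.$$
Conditionally on the past,
$$\mathbb E\|E_t\|_2\le\frac\Sigma{\sqrt B}+\frac{\Sigma^2}G+\frac{5G\sqrt m}B.$$
The three terms come from sampling, from clipping, and from noise in $2m(d+2)$ real coordinates. Plain SGD has only the first.

Choose $G$ and then $B$, both at most $d(mN)^C$, so that the right side is at most $1/(4NTm)$. By Markov's inequality, with probability at least $1-1/(4N)$, we have $\|E_t\|_2\le1/m$ at every step that starts with both norms at most $K$. At such a step, $\eta_t\le m^{1/4}$ implies that the updates of $c$ and $h$ differ from (6) by at most $m^{-1/2}$ in $\|\cdot\|_m$.

*The first step.* Each of $\|c^0\|_m$, $\|\hat b\|_m$ and $\sqrt m|F_0|$ has second moment at most $1$. All three are thus at most $\Lambda$, except with probability $3/(16N)$. Assume this event and the preceding one. Together they have probability at least $1-1/(2N)$.

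Since $\mathbb Ey=0$, at the first step $\mathbb Eg_j^c=F_0\overline{\sigma(\hat b_j)}$ and $|\mathbb E\delta_j|\le|c_j^0||F_0|$. With (6) and Lemma 1, this gives
$$\|c^1\|_m\le\Lambda+\Lambda^2+1\le2\Lambda^2,\qquad\|h^\circ\|_m\le2\Lambda,\qquad\|h^1-h^\circ\|_m\le\frac{\Lambda^2+1}{\sqrt m}.$$

*Frozen features.* Write $\Phi=\Phi_{h^\circ}$, so that $\gamma\|\Phi\|^2\le1$. Define
$$\tilde c^1=c^1,\qquad\tilde c^{t+1}=\tilde c^t-\gamma\Phi^*(\Phi\tilde c^t-y).$$
Since $\|I-\gamma\Phi^*\Phi\|\le1$ and $\gamma\|\Phi^*y\|_m\le1$, we have $\|\tilde c^t\|_m\le K-1$ for $t\le T$. Convexity and smoothness give, for every $c$,
$$\|\Phi\tilde c^{t+1}-y\|^2\le\|\Phi c-y\|^2+\gamma^{-1}\big(\|\tilde c^t-c\|_m^2-\|\tilde c^{t+1}-c\|_m^2\big).$$
Taking $c=\tilde c^t$ shows that the loss does not increase. Taking $c=c^*$ and summing over $t$ then gives
$$\|\Phi\tilde c^T-y\|^2\le\|\Phi c^*-y\|^2+\frac{(2\Lambda^2+K_1)^2}{\gamma(T-1)}\le\|\Phi c^*-y\|^2+\epsilon_0^2.\tag{10}$$

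*Comparison.* We prove by induction that, for $1\le t\le T$,
$$\|h^t-h^\circ\|_m\le\frac{3K^3t}{\sqrt m},\qquad\|c^t-\tilde c^t\|_m\le\frac{10K^6t}{\sqrt m}.\tag{11}$$
This holds for $t=1$. Suppose that it holds for $t$. Both right sides are at most $1$, so $\|c^t\|_m,\|h^t\|_m\le K$ and $\|F-y\|\le2K^2$.

By (6) and (9), the next step moves $h$ by at most $(2\gamma K^3+1)/\sqrt m\le3K^3/\sqrt m$. By (8) and $t\le K$,
$$\big\|\Phi_{h^t}^*(\Phi_{h^t}c^t-y)-\Phi^*(\Phi c^t-y)\big\|_m\le(2K^2+1)\|h^t-h^\circ\|_m\le\frac{9K^6}{\sqrt m}.$$
The frozen update is nonexpansive. So the distance between $c$ and $\tilde c$ grows by at most $(9K^6+1)/\sqrt m$, which completes the induction.

Finally, (8) and (11) give $\|F-\Phi\tilde c^T\|\le13K^8/\sqrt m\le\epsilon_0$. Together with (10), this proves the stated inequality. The bound on the parameters follows from $\|c^T\|_m,\|h^T\|_m\le K$. ∎

#### A.4 Proof of Theorem 1

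Take $m=\max(m_1,m_2)$. Lemmas 2 and 3 hold together with probability at least $1-1/N$. They give $\|F-y\|\le\|\psi(u)-y\|+6\epsilon_0$, and $6\epsilon_0\le1/N$. ∎

### B Proof of Theorem 2

#### B.1 Proof of Lemma 4

Let $P_s$ act on parameters by $U_I\mapsto U_I\operatorname{diag}(s)$. It is an orthogonal map. Parameters $P_s\Theta$ on input $z^s$ produce the same argument of $g_\theta$ as parameters $\Theta$ on input $z$. Hence the outputs agree, and back-propagation gives
$$\nabla\ell(P_s\Theta;z^s,y)=P_s\nabla\ell(\Theta;z,y).$$

Clipping commutes with $P_s$, and the noise law is invariant under $P_s$. Couple the two runs so that their initial parameters and noise vectors differ by $P_s$. By Definition 1 and induction, so do all their iterates. This proves the first claim.

For the second claim, the error of $f'$ on $\mathcal D_s$ equals the error of $z\mapsto f'(z^s)$ on $\mathcal D$. ∎

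#### B.2 Proof of Lemma 5

The coordinates of $x$ are independent $N(0,d/2)$. Modulo $1$, each has density
$$1+2\sum_{k\ge1}e^{-\pi^2k^2d}\cos2\pi kt.\tag{12}$$
The distance of $x\bmod1$ from uniform is therefore at most $2de^{-\pi^2d}\le e^{-8d}$.

On the torus, $\alpha\mapsto\operatorname{sq}(\langle s,\alpha\rangle)$ has Fourier support $\{ks:k\text{ odd}\}$. These sets are disjoint for $s'\ne\pm s$, and so $|\mathbb E\chi_s\chi_{s'}|\le2e^{-8d}$ in that case.

The Gram matrix of the functions $y_2\chi_s$ thus has absolute row sums at most $2+2^{d+1}e^{-8d}\le3$. Its operator norm is at most $3$, so $\sum_s\langle q,y_2\chi_s\rangle^2\le3\|q\|^2$ in $L^2(\mathcal D_0)$. Divide by $2^d$. ∎

#### B.3 Proof of Lemma 6

Let $q=\operatorname{clip}_G(\nabla\ell)/(B\tau)$, so that $\|q\|_2^2\le d/4$. Then $\hat g_t/\tau=\sum_lq(z_{t,l},y_{t,l})+\xi_t$.

Replace the $B$ samples one at a time. Adding an independent vector cannot increase total variation. Hence $\operatorname{TV}(Q_s,Q_0)\le B\Delta_s$, where $\Delta_s$ is the distance between the laws of $q(z,y)+\xi$ under $\mathcal D_s$ and $\mathcal D_0$.

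Let $\varphi$ be the density of $\xi$. Since $d\mathcal D_s/d\mathcal D_0=1+y_2\chi_s$, Lemma 5 and Cauchy–Schwarz give
$$\begin{aligned}\mathbb E_s\Delta_s&=\frac12\int\mathbb E_s\big|\mathbb E_{\mathcal D_0}[y_2\chi_s\,\varphi(p-q)]\big|\,dp\\&\le2^{-d/2}\int\big(\mathbb E_{\mathcal D_0}\varphi(p-q)^2\big)^{1/2}dp\\&\le2^{-d/2}\Big(\mathbb E_{\mathcal D_0}\int\frac{\varphi(p-q)^2}{\varphi(p)}\,dp\Big)^{1/2}.\end{aligned}$$
The last integral equals $e^{\|q\|_2^2}\le e^{d/4}$, whatever the number of parameters. Since $e^{1/8}\le2^{1/4}$, we obtain $\mathbb E_s\Delta_s\le2^{-d/4}$. ∎

#### B.4 Proof of Theorem 2

**(a)** Both bits are odd functions of $u$, so $\mathbb Ey=0$. The two parts of $u$ are independent and centered, so
$$\sqrt2\,\mathbb E[y\bar u]=\mathbb E|\operatorname{Re}u|+\mathbb E[y_2\operatorname{Im}u].$$
The first term is $1/\sqrt\pi$. The second is nonnegative, because $\operatorname{sq}$ has a sine series with nonnegative coefficients and $\mathbb E[g\sin tg]=\frac t2e^{-t^2/4}$ for $g\sim N(0,1/2)$. Thus $\mathbb E[y\bar u]>1/3$.

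Define $\psi$ by replacing $\operatorname{sgn}$ in both bits with $t\mapsto\max(-1,\min(1,Mt))$. This function is $2\pi dM$-Lipschitz. By (12), the density of $d\operatorname{Im}u=\sum_kx_k$ modulo $1$ is at most $2$. Hence $\psi(u)\ne y$ with probability at most $C/M$.

Take $M=C/\epsilon$ with $C$ large, and $N=\lceil2\pi dM\rceil$. Theorem 1 gives $\|F-y\|^2\le\epsilon/4$ with probability at least $1-\epsilon/2$. A mistake in either bit forces $|F-y|^2\ge1/2$. On that event the error is therefore at most $\epsilon/2$, and so $\mathbb E\operatorname{err}(F)\le\epsilon$.

**(b)** The *transcript* of a run consists of the initial parameters, the optimizer's own randomness and all the $\hat g_t$. It determines $f$. Let $\mathcal P_s$ and $\mathcal P_0$ be its laws on data from $\mathcal D_s$ and $\mathcal D_0$.

Interpolate between them by runs that use $\mathcal D_0$ for the first $t$ steps and $\mathcal D_s$ afterwards. Consecutive runs differ in one step, and the parameters entering that step are independent of $s$. Lemma 6 therefore gives
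$$\mathbb E_s\operatorname{TV}(\mathcal P_s,\mathcal P_0)\le n2^{-d/4}.$$

Put $\hat y=\operatorname{sgn}\operatorname{Im}f$. The error on $\mathcal D_s$ is $\frac12-\frac12\mathbb E_z[\hat y\chi_s]$. Under $\mathcal P_0$, the predictor is independent of $s$. Lemma 5 with $q=y_2\hat y$ shows that the expected distance of this error from $\frac12$ is then at most $2^{-d/2}$.

Under $\mathcal P_s$, averaged over $s$, the expected distance is consequently at most $2^{-d/2}+n2^{-d/4}\le2n2^{-d/4}$. By Lemma 4, this average equals the corresponding quantity for $\mathcal D$.

**(c)** Suppose that a polynomial-time conjugation-blind learner uses $n\le d^{k_0}$ samples and has $\mathbb E\operatorname{err}\le\frac12-d^{-k_0}$ for infinitely many $d$. Put $k=2k_0+1$. We construct a distinguisher for Assumption 1.

Convert each of $n+1$ given samples $(\alpha,t)$ as follows.

1. Draw $x$ from $N(0,\frac d2I)$ conditioned on $x\equiv\alpha\pmod1$. This requires $d$ one-dimensional discrete Gaussian samples.
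2. Set $\operatorname{Im}z=x/\sqrt d$, draw $\operatorname{Re}z\sim N(0,\frac12I)$ independently, and compute $y_1$.
3. Set $y_2=\operatorname{sq}(t)$.

Train on the first $n$ converted samples, and accept if the second bit of the last one is predicted correctly.

If the samples are uniform, that bit is an independent fair sign, so the acceptance probability is $\frac12$.

Otherwise $t\equiv\langle s,x\rangle+e\pmod1$. Since $\langle s,\alpha\rangle$ is uniform modulo $1$, the error $e$ changes the value of $\operatorname{sq}$ with probability at most $2\mathbb E|e|\le2d^{-k}$. By Lemma 5, each converted sample is within total variation distance $e^{-8d}+2d^{-k}$ of $\mathcal D_s$. By Lemma 4, the acceptance probability is at least
$$\tfrac12+d^{-k_0}-(n+1)(e^{-8d}+2d^{-k})\ge\tfrac12+\tfrac12d^{-k_0}$$
for infinitely many $d$. This contradicts Assumption 1. ∎

### C Proof of Theorem 3

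**(a)** For each $s\in\{\pm1\}^d$, run the given learner independently on $(z_l^s,y_l)_l$, and compose its output with $z\mapsto z^s$. Among these $2^d$ candidates, return one with the least loss on the additional samples, breaking ties uniformly.

Conjugating all inputs only permutes the candidates, so this learner is conjugation-blind. One candidate is the output of the original learner. By Hoeffding's inequality and a union bound, all $2^d$ validation losses are within $\epsilon/2$ of the corresponding risks with probability at least $1-\delta$. The claim follows.

**(b)** Let $z$ be the all-ones vector $\mathbf 1$ with probability $\frac12$. Otherwise let $z=ix$ with $x\sim N(0,I_d)$. The label is the phase $y=\mathbf 1^\top z/|\mathbf 1^\top z|\in\{1,i,-i\}$.

Consider the neuron $v^\top z$, which predicts with the phase of its output. One unit gradient step on $\ell$ from $v=0$ gives the real vector $v=\frac1n\sum_ly_l\bar z_l$. Its mean is $\frac12(1+\sqrt{2/(\pi d)})\mathbf 1$, and $\mathbb E\|v-\mathbb Ev\|_2^2\le d/n$. Hence
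$$r=\|v-\mathbb Ev\|_2/\|\mathbb Ev\|_2$$
has mean at most $2/\sqrt n$.

If $r<1$, the angle $\vartheta$ between $v$ and $\mathbf 1$ is acute, and $\sin\vartheta\le r$. The error is then $\vartheta/(2\pi)\le r$. If $r\ge1$, the error is trivially at most $r$. This proves the upper bound.

For the lower bound, conjugate the task by a uniform $s$. As in Lemma 4, this does not change the law of the error of a conjugation-blind learner. The input law does not depend on $s$, and the label of $ix$ becomes $i\operatorname{sgn}\langle s,x\rangle$.

Fix the training inputs and the learner's randomness. As $s$ varies, the learner can return at most $2^n$ different predictors.

Suppose that one predictor has error at most $1/12$ for both $s$ and $s'$. Then $\operatorname{sgn}\langle s,x\rangle\ne\operatorname{sgn}\langle s',x\rangle$ with probability at most $1/3$. The angle between $s$ and $s'$ is thus at most $\pi/3$, which means $\langle s,s'\rangle\ge d/2$. By Hoeffding's inequality, each predictor succeeds for at most a fraction $e^{-d/8}$ of all $s$. A union bound over the $2^n$ predictors completes the proof. ∎
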